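# How Much Evidence Does Automatic Relevance Determination Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic relevance determination (ARD) selects features by minimizing a non-convex cost, equal to $-2$ times the log-evidence. The re-weighted $\ell_1$ algorithm of Wipf and Nagarajan starts from the Lasso and descends to a stationary point. This paper determines how far that point can be from the global minimum, and how much better any efficient algorithm can do. We assume a fixed noise variance and a dictionary of full column rank whose Gram matrix has condition number at most $\kappa$, where $\kappa>2$. First, the worst-case excess cost per feature at a stationary point is exactly $\omega(\kappa)=\kappa-1-(\kappa-1)^{-1}-2\log(\kappa-1)$. The Lasso start attains this value as the dimension grows, and for large $\kappa$ it can lose order $\kappa$ even under correctly specified Gaussian noise. Secondly, a start based on least squares lowers the guarantee to $\log 2\kappa$, and a second start lowers it to $\log\kappa-(1-o(1))\log\log\kappa$ as $\kappa\to\infty$. Finally, unless P = NP, no polynomial-time algorithm improves on $\log\kappa-O(\log\log\kappa)$ for large $\kappa$, and for every $\kappa>2$ the re-initialized algorithm is optimal up to a universal constant factor.

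## 1 Introduction

Consider the linear model

$$\boldsymbol y=\Phi\boldsymbol x+\boldsymbol\epsilon, \tag{1}$$

with dictionary $\Phi\in\mathbb R^{n\times m}$ and noise $\boldsymbol\epsilon\sim\mathcal N(0,\lambda I)$, where $\lambda>0$ is fixed. ARD, or sparse Bayesian learning [9, 15], gives the weights the prior $\mathcal N(0,\Gamma)$ with $\Gamma=\mathrm{diag}[\boldsymbol\gamma]$. It then chooses $\boldsymbol\gamma\in\mathbb R^m_+$ to minimize

$$\mathcal L(\boldsymbol\gamma)=\log|\Sigma_y|+\boldsymbol y^T\Sigma_y^{-1}\boldsymbol y,\qquad \Sigma_y=\lambda I+\Phi\Gamma\Phi^T. \tag{2}$$

Wipf and Nagarajan [16] showed how to descend (2) to a stationary point by solving a sequence of weighted Lasso problems, beginning with the ordinary Lasso. They also noted that there are no spurious minima when $\Phi^T\Phi=I$. For other dictionaries, we measure the quality of an answer by its *loss per feature*,

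$$\Delta(\boldsymbol\gamma)\triangleq\frac1m\Big[\mathcal L(\boldsymbol\gamma)-\min_{\boldsymbol\gamma'\ge0}\mathcal L(\boldsymbol\gamma')\Big]. \tag{3}$$

Thus the evidence at $\boldsymbol\gamma$ falls short of the maximum by the factor $e^{m\Delta/2}$.

Two questions arise. The first is how large $\Delta$ can be when the algorithm stops. Later work gives descent guarantees for other update rules [3, 20], convergence rates in the denoising case [20], and rates of approach to stationarity for general dictionaries [13]. Stationary points have also been characterized for large Gaussian dictionaries [19]. In the noiseless limit, spurious minima disappear when the true weights have sufficiently different scales [18]. None of these results bounds (3) for non-orthogonal dictionaries and arbitrary data at a positive noise level.

The second question is how small $\Delta$ can be made efficiently. Noiseless ARD is tied to $\ell_0$ minimization [17], which is hard to solve or approximate [1, 7, 12], and least squares with a separable concave penalty is also hard [5]. These results do not identify the achievable accuracy for (2) at a given level of conditioning.

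Call $\Phi$ *$\kappa$-conditioned* if it has rank $m$ and $\Phi^T\Phi$ has condition number at most $\kappa$. In particular, $m\le n$. Set $\omega(\kappa)=0$ for $\kappa\le2$, and

$$\omega(\kappa)\triangleq\kappa-1-\frac1{\kappa-1}-2\log(\kappa-1)\qquad(\kappa>2). \tag{4}$$

We obtain the following worst-case losses over $\kappa$-conditioned problems of all sizes.

| | As $\kappa\downarrow2$ | As $\kappa\to\infty$ |
|---|---|---|
| Algorithm of [16], Lasso start | $\omega(\kappa)\sim(\kappa-2)^3/3$ | $\omega(\kappa)\sim\kappa$ |
| Same updates, better of two new starts | at most $\omega(\kappa)$ | at most $\log\kappa-(1-o(1))\log\log\kappa$ |
| Any polynomial-time algorithm, if P $\ne$ NP | $\Omega((\kappa-2)^3)$ | at least $\log\kappa-O(\log\log\kappa)$ |

Sections 2, 3 and 4 prove the three rows in turn. The algorithmic bounds assume that each Lasso problem is solved exactly. Section 5 treats multiple responses, grouped features and sub-dictionaries.

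## 2 The Loss at a Stationary Point

### 2.1 Reformulation

Rescaling $\Phi$ only reparameterizes $\boldsymbol\gamma$. We may therefore assume that $G\triangleq\Phi^T\Phi/\lambda$ and $C\triangleq G^{-1}$ satisfy $I\preceq C\preceq\kappa I$. The least-squares estimate $\hat{\boldsymbol x}$ is sufficient for $\boldsymbol\gamma$ and has marginal law $\mathcal N(0,C+\Gamma)$. Hence $\mathcal L$ differs by a constant from $L=A+B$, where

$$A(\boldsymbol\gamma)=\log|C+\Gamma|,\qquad B(\boldsymbol\gamma)=\hat{\boldsymbol x}^T(C+\Gamma)^{-1}\hat{\boldsymbol x}.$$

Here $A$ is concave, $B$ is convex, and $L$ is coercive, so its minimum is attained. Write $K=(C+\Gamma)^{-1}$, $\boldsymbol z=\mathrm{diag}[K]$ and $\boldsymbol q=K\hat{\boldsymbol x}$. Then $\partial_iA=z_i$, $\partial_iB=-q_i^2$, and

$$(\kappa I+\Gamma)^{-1}\preceq K\preceq(I+\Gamma)^{-1}. \tag{5}$$

As in [16], with the convention $0/0=0$,

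$$B(\boldsymbol\gamma)=\min_{\boldsymbol x}\;Q(\boldsymbol x)+\sum_i\frac{x_i^2}{\gamma_i},\qquad Q(\boldsymbol x)\triangleq(\boldsymbol x-\hat{\boldsymbol x})^TG(\boldsymbol x-\hat{\boldsymbol x}). \tag{6}$$

The minimizer is the posterior mean $\boldsymbol x=\Gamma\boldsymbol q=\hat{\boldsymbol x}-C\boldsymbol q$.

Given positive weights $\tilde{\boldsymbol z}$, one step of the algorithm of [16] minimizes $\tilde{\boldsymbol z}^T\boldsymbol\gamma+B(\boldsymbol\gamma)$. By (6), this amounts to minimizing the Lasso cost $Q(\boldsymbol x)+2\sum_i\tilde z_i^{1/2}|x_i|$ and setting $\gamma_i=\tilde z_i^{-1/2}|x_i|$. The optimality conditions are

$$q_i^2\le\tilde z_i,\quad\text{with equality if }\gamma_i>0. \tag{7}$$

The next step uses the weights $\boldsymbol z(\boldsymbol\gamma)$. If $\tilde{\boldsymbol z}=\boldsymbol z(\tilde{\boldsymbol\gamma})$, concavity of $A$ gives

$$L(\boldsymbol\gamma)\le A(\tilde{\boldsymbol\gamma})-\tilde{\boldsymbol z}^T\tilde{\boldsymbol\gamma}+\min_{\boldsymbol x}\Big[Q(\boldsymbol x)+2\sum_i\tilde z_i^{1/2}|x_i|\Big]\le L(\tilde{\boldsymbol\gamma}). \tag{8}$$

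A point is *stationary* if (7) holds with $\tilde{\boldsymbol z}=\boldsymbol z(\boldsymbol\gamma)$. The *Lasso start* takes the first weights to be $\boldsymbol 1$, as suggested in [16]. Our examples have $\lambda=1$, need no rescaling, and work equally for the first weights $\boldsymbol z(\boldsymbol0)$.

### 2.2 The exact worst case

**Theorem 1.** If $\Phi$ is $\kappa$-conditioned, then for every $\boldsymbol y$ and $\lambda>0$, every stationary point satisfies $\Delta(\boldsymbol\gamma)\le\omega(\kappa)$. Conversely, for every $\kappa>2$ and $m\ge2$ there is a $\kappa$-conditioned problem on which the algorithm, from the Lasso start, stops at a strict local minimum with $\Delta\ge\omega(\kappa)-\kappa/m$.

The upper bound is the case $\tilde{\boldsymbol z}=\boldsymbol z$ of the following lemma, which also applies before convergence.

**Lemma 1.** Let $\boldsymbol\gamma$ satisfy (7) and let $\boldsymbol z=\boldsymbol z(\boldsymbol\gamma)$. For any $\boldsymbol\gamma'\ge0$, put $v_i=(\gamma_i'-\gamma_i)(\gamma_i+\kappa)/(\gamma_i'+\kappa)$. Then

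$$B(\boldsymbol\gamma)-B(\boldsymbol\gamma')\le\tilde{\boldsymbol z}^T\boldsymbol v, \tag{9}$$

$$L(\boldsymbol\gamma)-L(\boldsymbol\gamma')\le m\,\omega(\kappa)+(\tilde{\boldsymbol z}-\boldsymbol z)^T\boldsymbol v. \tag{10}$$

*Proof.* Let $\boldsymbol d=\boldsymbol\gamma'-\boldsymbol\gamma$, $D=\mathrm{diag}[\boldsymbol d]$ and $K_t=(C+\Gamma+tD)^{-1}$. The identity $K_1=K-KDK+KDK_1DK$ and (5) give

$$B(\boldsymbol\gamma)-B(\boldsymbol\gamma')\le\sum_iq_i^2\Big(d_i-\frac{d_i^2}{\gamma_i'+\kappa}\Big)=\sum_iq_i^2v_i.$$

If $q_i^2<\tilde z_i$, then $\gamma_i=0$ and so $v_i\ge0$. This proves (9).

Next, $K-K_t=tKDK_t$ implies $\boldsymbol z(\boldsymbol\gamma+t\boldsymbol d)=\boldsymbol z-t(K\circ K_t)\boldsymbol d$, where $\circ$ is the entrywise product. By (5) and the Schur product theorem, $K\circ K_t\preceq\mathrm{diag}[z_i/(1+\gamma_i+td_i)]$. Therefore

$$A(\boldsymbol\gamma')-A(\boldsymbol\gamma)\ge\sum_iz_i\int_0^1\Big(d_i-\frac{td_i^2}{1+\gamma_i+td_i}\Big)dt=\sum_iz_i(1+\gamma_i)\log r_i,$$

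where $r_i=(1+\gamma_i')/(1+\gamma_i)$. Combining this with (9) yields

$$L(\boldsymbol\gamma)-L(\boldsymbol\gamma')\le(\tilde{\boldsymbol z}-\boldsymbol z)^T\boldsymbol v+\sum_iz_i(1+\gamma_i)\psi_i,\qquad\psi_i=(r_i-1)\frac{\gamma_i+\kappa}{\gamma_i'+\kappa}-\log r_i.$$

Since $0<z_i(1+\gamma_i)\le1$, it remains to show that $\psi_i\le\omega(\kappa)$. We drop the index $i$.

Suppose $r\ge1$. With $c=(\kappa-1)/(1+\gamma)\le\kappa-1$, we have $(\gamma+\kappa)/(\gamma'+\kappa)=(1+c)/(r+c)\le\kappa/(r+\kappa-1)$. Thus

$$\psi\le\psi_+(r)\triangleq\frac{\kappa(r-1)}{r+\kappa-1}-\log r,\qquad\psi_+'(r)=-\frac{(r-1)\big(r-(\kappa-1)^2\big)}{r(r+\kappa-1)^2}.$$

The maximum over $r\ge1$ is $0$ if $\kappa\le2$. Otherwise it is $\psi_+((\kappa-1)^2)=\omega(\kappa)$.

Suppose instead that $s=1/r>1$. The same bound with $\gamma$ and $\gamma'$ exchanged gives $(\gamma+\kappa)/(\gamma'+\kappa)\ge(s+\kappa-1)/\kappa$. Thus

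$$\psi\le\psi_-(s)\triangleq\log s-\frac{(s-1)(s+\kappa-1)}{\kappa s},\qquad\psi_-'(s)=-\frac{(s-1)(s-\kappa+1)}{\kappa s^2}.$$

The maximum over $s\ge1$ is $0$ if $\kappa\le2$. Otherwise it is $\log(\kappa-1)-2(\kappa-2)/\kappa$. This expression and $\omega$ both vanish at $\kappa=2$, and their derivatives satisfy

$$\frac{(\kappa-2)^2}{\kappa^2(\kappa-1)}\le\frac{(\kappa-2)^2}{(\kappa-1)^2}=\omega'(\kappa). \tag{11}$$

So $\psi\le\omega(\kappa)$ in this case too. ∎

*Proof of the converse in Theorem 1.* Take $\lambda=1$ and

$$\Phi=G^{1/2},\qquad G=I-\Big(1-\frac1\kappa\Big)\frac{\boldsymbol1\boldsymbol1^T}m,\qquad C=I+(\kappa-1)\frac{\boldsymbol1\boldsymbol1^T}m. \tag{12}$$

Choose $\boldsymbol y$ so that $\hat{\boldsymbol x}=\kappa\beta\boldsymbol1$, where $\beta^2=1-1/m$. At $\boldsymbol\gamma=\boldsymbol0$ we have $q_i^2=\beta^2<G_{ii}=z_i<1$. All partial derivatives of $L$ are positive there, so $\boldsymbol0$ is a strict local minimum. The same holds for the convex problem solved at each step, so every iterate equals $\boldsymbol0$. For $t=\kappa(\kappa-2)$,

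$$\Delta(\boldsymbol0)\ge\frac{L(\boldsymbol0)-L(t\boldsymbol1)}m\ge\beta^2\frac{\kappa t}{\kappa+t}-\log(1+t)\ge\omega(\kappa)-\frac\kappa m.\qquad∎$$

The pairwise column correlations in (12) are smaller than $1/(m-1)$ in magnitude. The example also traps any other method that starts at $\boldsymbol0$ and leaves stationary points fixed.

### 2.3 Failure under Gaussian noise

The data above were chosen adversarially. A loss of the same order occurs when the noise follows the model.

**Theorem 2.** Fix $\kappa\ge80$, take $\Phi$ from (12), and generate $\boldsymbol y$ by (1) with $\lambda=1$ and every true weight equal to $\kappa/10$. With probability tending to one as $m\to\infty$, every iterate from the Lasso start satisfies

$$|x_i|\le|\epsilon_i|+3\ \text{ for all }i,\qquad\Delta(\boldsymbol\gamma)\ge\frac\kappa{400}-2\log\kappa-1.$$

*Proof.* Let bars denote averages over coordinates. Then $\hat x_i=\epsilon_i+\mu$, where $\mu=\kappa/10+(\sqrt\kappa-1)\bar\epsilon$. Take $m\ge9\kappa$. With probability tending to one, $|\mu-\kappa/10|\le1$, $\|\hat{\boldsymbol x}\|^2\le m\kappa^2/2$, and at least 95% of the coordinates have $|\epsilon_i|\le2$. We work on this event.

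We show by induction that the Lasso weights $w_i=\tilde z_i^{1/2}$ satisfy $0.9/(3+|\epsilon_i|)\le w_i\le1$. This holds at the start. At any step, $(C+\Gamma)\boldsymbol q=\hat{\boldsymbol x}$ reads

$$(1+\gamma_i)q_i=\epsilon_i+s,\qquad s=\mu-(\kappa-1)\bar q.$$

By (7), $q_i$ is $\epsilon_i+s$ clipped to $[-w_i,w_i]$, and $1+\gamma_i=\max\{1,|\epsilon_i+s|/w_i\}$.

Regard $\bar q$ as a non-decreasing function of $s$. At $s=3$ it is at least $0.95\cdot0.18-0.05>0.12$, and at $s=-3$ it is below $-0.12$. The equation $s+(\kappa-1)\bar q=\mu$ therefore forces $|s|<3$. The next weights are at most $1$ by (5), and

$$z_i\ge\frac1{(C+\Gamma)_{ii}}\ge\frac{0.9}{1+\gamma_i}\ge\frac{0.81}{(3+|\epsilon_i|)^2}.$$

This closes the induction and gives $|x_i|=\gamma_i|q_i|\le|\epsilon_i|+3$.

Finally, $\bar q=(\mu-s)/(\kappa-1)\ge1/20$. Hence $L(\boldsymbol\gamma)\ge Q(\boldsymbol x)=\boldsymbol q^TC\boldsymbol q\ge\kappa m\bar q^2\ge\kappa m/400$. In contrast, $L(\kappa^2\boldsymbol1)\le m\log(\kappa^2+\kappa)+m/2\le m(2\log\kappa+1)$. ∎

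## 3 Re-Weighted $\ell_1$ from a Least-Squares Start

In these examples the first Lasso step suppresses large weights, and re-weighting never restores them. We therefore start with every feature active. In the normalization of Section 2.1, define

$$g_i\triangleq\max\{\kappa,\hat x_i^2\}. \tag{13}$$

**Theorem 3.** Let $\Phi$ be $\kappa$-conditioned and let $\boldsymbol y$ be arbitrary.

(i) Started from $\boldsymbol\gamma_{(0)}=\boldsymbol g$, the algorithm satisfies, for every $k\ge1$,

$$\Delta(\boldsymbol\gamma_{(k)})\le\min\Big\{\log2\kappa,\ \ \omega(\kappa)+16\kappa^3m^{3/2}\sqrt{\log(2\kappa)/k}\Big\}.$$

(ii) Suppose $\kappa\ge16$, and put $\ell=\log\kappa$, $\nu=\log\ell$ and $\Lambda=\ell/(4\nu)$. Let $\boldsymbol g'$ be the result of one step from $\boldsymbol g/\Lambda$. Then

$$\min\{\Delta(\boldsymbol g),\Delta(\boldsymbol g')\}\le\log\kappa-\log\log\kappa+2\log\log\log\kappa+6.$$

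The iteration bound does not depend on $\boldsymbol y$, and part (ii) needs only one Lasso solve. In both proofs, $\boldsymbol\gamma^*$ is a global minimizer and $\boldsymbol x^*$ is its posterior mean. By (5) and (7),

$$(x_i^*)^2=(\gamma_i^*)^2z_i(\boldsymbol\gamma^*)\le\gamma_i^*. \tag{14}$$

### 3.1 Benefits of the first start

*Proof of (i).* The value $g_i$ minimizes $\log t+\hat x_i^2/t$ over $t\ge\kappa$. Since $1+\gamma_i\ge(\kappa+\gamma_i)/\kappa$, (5) gives, for every $\boldsymbol\gamma$,

$$L(\boldsymbol\gamma)\ge\sum_i\Big[\log(1+\gamma_i)+\frac{\hat x_i^2}{\kappa+\gamma_i}\Big]\ge\sum_i\Big[\log g_i+\frac{\hat x_i^2}{g_i}\Big]-m\log\kappa.$$

It also gives

$$L(\boldsymbol g)\le\sum_i\Big[\log2g_i+\frac{\hat x_i^2}{g_i}\Big]. \tag{15}$$

Thus $\Delta(\boldsymbol g)\le\log2\kappa$, and (8) preserves this bound.

For the second bound, we first control the size of the iterates. Put $H_i=8\kappa m(\gamma_i^*+\kappa)$. At $\boldsymbol\gamma^*$ and at every computed iterate we have $|q_i|\le1$, so $\|\boldsymbol x-\hat{\boldsymbol x}\|=\|C\boldsymbol q\|\le\kappa\sqrt m$. By (14), both $x_i^2$ and $\hat x_i^2$ are at most $2\gamma_i^*+8\kappa^2m\le H_i$. Also $\kappa\le H_i/8$.

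It follows that $g_i+\kappa\le2H_i$. If an iterate has $\tilde\gamma_i+\kappa\le2H_i$, the next has $\gamma_i\le|x_i|\sqrt{\tilde\gamma_i+\kappa}\le\sqrt2H_i$, and so $\gamma_i+\kappa\le2H_i$. Every iterate therefore satisfies

$$\frac{\gamma_i+\kappa}{\gamma_i^*+\kappa}\le16\kappa m. \tag{16}$$

Now let $\tilde{\boldsymbol\gamma},\boldsymbol\gamma$ be consecutive iterates. Applying (9) with $\boldsymbol\gamma'=\tilde{\boldsymbol\gamma}$, and using concavity of $A$, we get

$$L(\tilde{\boldsymbol\gamma})-L(\boldsymbol\gamma)\ge\sum_i\tilde z_i\frac{(\tilde\gamma_i-\gamma_i)^2}{\tilde\gamma_i+\kappa}\ge\sum_i\Big(\frac{\tilde\gamma_i-\gamma_i}{\tilde\gamma_i+\kappa}\Big)^2\triangleq\sigma^2.$$

The total decrease is at most $m\log2\kappa$, so one of the first $k$ steps has $\sigma^2\le m\log(2\kappa)/k$. At that step $|\gamma_i-\tilde\gamma_i|\le\sigma\kappa(1+\tilde\gamma_i)$, and hence

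$$(1-\sigma\kappa)(C+\tilde\Gamma)\preceq C+\Gamma\preceq(1+\sigma\kappa)(C+\tilde\Gamma).$$

This implies $|\tilde z_i-z_i|\le\sigma\kappa z_i$. Apply (10) with $\boldsymbol\gamma'=\boldsymbol\gamma^*$. By (5) and (16), $z_i|v_i|\le16\kappa^2m$, so $\Delta(\boldsymbol\gamma)\le\omega(\kappa)+16\kappa^3m\sigma$. Monotonicity carries this bound to step $k$. ∎

### 3.2 Benefits of the second start

The first start does better than $\log\kappa$ when $\boldsymbol x^*$ is far from $\hat{\boldsymbol x}$. The second does better when they are close.

*Proof of (ii).* Let $e_i=(x_i^*-\hat x_i)/\sqrt\kappa$ and $E=1+\frac1m\sum_ie_i^2$, so that $Q(\boldsymbol x^*)\ge m(E-1)$. Cauchy–Schwarz gives $\hat x_i^2\le(1+(x_i^*)^2)(1+\kappa e_i^2)$, and hence

$$g_i\le\kappa\big(1+(x_i^*)^2\big)(1+e_i^2). \tag{17}$$

By (6), $L(\boldsymbol\gamma^*)\ge A(\boldsymbol\gamma^*)+Q(\boldsymbol x^*)$. By (14), $A(\boldsymbol\gamma^*)\ge\sum_i\log(1+(x_i^*)^2)$. Together with (15), (17) and Jensen's inequality, these give

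$$\Delta(\boldsymbol g)\le\log2\kappa+2+\log E-E.$$

If $E\ge\nu$, then $\log E-E\le\log\nu-\nu$ because $\nu\ge1$, and the claim follows.

Suppose $E<\nu$. We have $0\le\partial_iA\le1/(1+\gamma_i)$ everywhere. Changing one coordinate at a time therefore gives

$$A(\boldsymbol g/\Lambda)-A(\boldsymbol\gamma^*)\le\sum_i\log^+\frac{1+g_i/\Lambda}{1+\gamma_i^*}.$$

Insert $\boldsymbol x^*$ into (8), and use $z_i(\boldsymbol g/\Lambda)\le\Lambda/g_i$ and (14). This yields

$$m\Delta(\boldsymbol g')\le\sum_i\Big[\log^+\frac{1+g_i/\Lambda}{1+(x_i^*)^2}+2\sqrt{\Lambda/g_i}\,|x_i^*|\Big].$$

Note that $\Lambda\le\sqrt\kappa$. If $(x_i^*)^2\le g_i/\Lambda$, then by (17) the $i$th term is at most $\log(2\kappa/\Lambda)+\log(1+e_i^2)+2$. Otherwise the logarithm vanishes, and the term is at most

$$2\sqrt\Lambda(1+|e_i|)\le2\Lambda\nu+\frac{1+e_i^2}\nu\le\log\frac{2\kappa}\Lambda+\frac{1+e_i^2}\nu,$$

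since $2\Lambda\nu=\ell/2$. Averaging over $i$,

$$\Delta(\boldsymbol g')\le\log\frac{2\kappa}\Lambda+2+\log E+\frac E\nu\le\ell-\nu+2\log\nu+3+\log8.\qquad∎$$

## 4 Limits on All Polynomial-Time Algorithms

**Theorem 4.** There are universal constants $c_1,c_2,\kappa_0>0$ with the following property. Fix $\kappa>2$. Suppose a polynomial-time algorithm, given any rational square $\kappa$-conditioned $\Phi$ and rational $\boldsymbol y$, with $\lambda=1$, returns $\boldsymbol\gamma$ with $\Delta(\boldsymbol\gamma)\le\tau$. Then P = NP if either

(i) $\kappa\ge\kappa_0$ and $\tau\le\log\kappa-c_1\log\log\kappa$, or

(ii) $\tau\le c_2\big((\kappa-2)/\kappa\big)^3$.

**Corollary 1.** There is a universal $c>0$ such that, for every fixed $\kappa>2$, achieving $\Delta\le c\min\{\omega(\kappa),\log2\kappa\}$ on $\kappa$-conditioned problems is NP-hard.

For large $\kappa$ the corollary follows from (i). On the remaining bounded range it follows from (ii), since (11) gives $\omega(\kappa)\le(\kappa-2)^3/3$.

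Both reductions make $\Phi$ a low-rank modification of the identity, so that the log-determinant is nearly separable. Define

$$h(x)=\min_{\gamma\ge0}\Big[\frac{x^2}\gamma+\log(1+\gamma)\Big],\qquad F=\min_{\boldsymbol x}\Big[\|\boldsymbol y-\Phi\boldsymbol x\|^2+\sum_ih(x_i)\Big].$$

The function $h$ is the penalty found in [16] for orthonormal dictionaries. When $C\succeq I$, the quantity $\log|\Sigma_y|=\log|C+\Gamma|-\log|C|$ lies between $\sum_i\log(1+\gamma_i)-\log|C|$ and $\sum_i\log(1+\gamma_i)$. For square $\Phi$, (6) then gives

$$F-\log|C|\le\min\mathcal L\le F. \tag{18}$$

The value $\mathcal L(\boldsymbol\gamma)$ can be computed to any fixed accuracy in polynomial time. It therefore suffices to produce an NP-hard gap larger than $\tau$ in $\min\mathcal L/m$.

### 4.1 Large condition numbers

We use the following consequence of the PCP and parallel repetition theorems [2, 14]. A *Label Cover* instance is a bipartite graph on $\mathcal U\cup\mathcal V$, with all vertices of $\mathcal U$ of the same positive degree, together with a map $\pi_e:[R]\to[R]$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For each fixed $s\in(0,1/2]$ there is an $R$ with $1/s\le R\le s^{-O(1)}$ for which the following cases are NP-hard to distinguish: some labeling satisfies every edge, or no labeling satisfies more than a fraction $s$.

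**Lemma 2.** For each integer $P\ge8$ there is a number $b$ with $1\le b\le P^{O(1)}$ such that, given a nonempty rational affine subspace $\mathcal A\subseteq\mathbb R^m$, it is NP-hard to distinguish:

- *Yes:* some $\boldsymbol a\in\mathcal A$ has $\|\boldsymbol a\|_\infty\le1$ and at most $2m/P$ nonzero entries.
- *No:* every $\boldsymbol a\in\mathcal A$ has at most $2m/P$ entries with $|a_i|<1/b$.

The encoding of labels by linear equations follows Arora et al. [1], and amplification by linear combinations is in the spirit of [6, 8]. We give the proof because the polynomial bound on $b$ is essential here.

*Proof.* Take $s=P^{-2}$. Let $\mathcal W$ be the affine space of all $\boldsymbol w\in\mathbb R^{\mathcal U\times[R]}$ for which some $\boldsymbol w'\in\mathbb R^{\mathcal V\times[R]}$ satisfies

$$\sum_jw'_{vj}=1\quad\text{for all }v,\qquad\sum_{i:\,\pi_e(i)=j}w_{ui}=w'_{vj}\quad\text{for all }e=(u,v)\text{ and }j.$$

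A labeling that satisfies every edge gives a 0/1 vector in $\mathcal W$ with a fraction $1/R$ of ones. If $\mathcal W$ is empty, we may therefore output a fixed No instance.

Suppose no labeling satisfies more than a fraction $s$, and take any $\boldsymbol w\in\mathcal W$. Call an entry *large* if it is at least $R^{-2}$, and let $N_u$ count the large entries at $u$. Label each $v$ by some $j$ with $w'_{vj}\ge1/R$. For each edge $e=(u,v)$, some large entry $w_{ui}$ then has $\pi_e(i)=j$. Labeling $u$ by a uniformly random large entry satisfies that edge with probability at least $1/N_u$. By Jensen's inequality, the average of $N_u$ is at least $1/s$. So at least a fraction $P^2/R$ of all entries are large.

Let $r=\lceil R/P\rceil\le2R/P$. Create one coordinate for every $r$-tuple of indices $(t_1,\dots,t_r)$ into $\boldsymbol w$ and every $(p_1,\dots,p_r)\in[P]^r$, with value

$$\frac1{rP}\sum_{l=1}^rp_lw_{t_l}.$$

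Let $\mathcal A$ be the image of $\mathcal W$ under this map, and let $b=2R^2rP\le4R^3$. For fixed $P$, the construction takes polynomial time.

In the Yes case, the image of the 0/1 vector lies in $[0,1]^m$, and at most a fraction $r/R\le2/P$ of its entries are nonzero.

In the No case, a random tuple misses all large entries with probability at most $e^{-rP^2/R}\le1/P$. If $w_{t_l}$ is large, then varying $p_l$ produces values at least $2/b$ apart. At most one of these $P$ values lies in $(-1/b,1/b)$. So at most a fraction $2/P$ of the coordinates have magnitude below $1/b$. ∎

*Proof of Theorem 4(i).* Let $\ell=\log\kappa\ge8$, $P=\lceil\ell\rceil$ and $T=\lfloor\sqrt\kappa\rfloor$. Given $\mathcal A$ from Lemma 2, let $\boldsymbol a_0$ be its point of minimum norm, and let $\Pi$ be the orthogonal projection onto $\mathcal A-\boldsymbol a_0$. Set

$$\Phi=I-\Pi+\Pi/T,\qquad\boldsymbol y=T\boldsymbol a_0.$$

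These are rational, $I\preceq C\preceq\kappa I$, and

$$\|\boldsymbol y-\Phi\boldsymbol x\|^2=\mathrm{dist}(\boldsymbol x,T\mathcal A)^2+\|\Pi\boldsymbol x\|^2/T^2.$$

In the Yes case, take $\boldsymbol x=T\boldsymbol a$. We have $h(0)=0$ and $h(x)\le1+\log(1+x^2)$, so

$$\min\mathcal L\le F\le m+\frac{2m}P\big(1+\log(1+\kappa)\big)\le5m.$$

For the No case, note that $h(x)\ge\log(1+x^2)$, because $(1+\gamma)e^{x^2/\gamma}\ge1+x^2$. Write any $\boldsymbol x$ as $T\boldsymbol a+\boldsymbol e$, where $T\boldsymbol a$ is its nearest point in $T\mathcal A$. Then

$$e_i^2+h(x_i)\ge\log\big[(1+e_i^2)(1+x_i^2)\big]\ge\log^+(T^2a_i^2).$$

Since $T^2\ge\kappa/4$, it follows that

$$F\ge(1-2/P)\,m\log(T^2/b^2)\ge m\big(\ell-2-\log4b^2\big).$$

An affine space of dimension $j$ contains a vector with $j$ zero coordinates. Hence $\dim\mathcal A\le2m/P$ in the No case, and $\log|C|\le2m$. By (18), $\min\mathcal L\ge m(\ell-4-\log4b^2)$.

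The gap per feature is at least $\ell-9-\log4b^2=\log\kappa-O(\log\log\kappa)$. ∎

### 4.2 Small condition numbers

We use two facts about the independence number $\alpha$ of a graph with $N$ vertices and adjacency matrix $W$.

- There is a universal $\zeta\in(0,1)$ such that, given a graph of maximum degree three and a number $k$, it is NP-hard to distinguish $\alpha\le k$ from $\alpha\ge(1+\zeta)k$ [4]. Such graphs have $\alpha\ge N/4$, so we may assume $k\ge N/4$.
- For all $\boldsymbol u\ge0$, we have $\boldsymbol u^T(I+W)\boldsymbol u\ge(\boldsymbol1^T\boldsymbol u)^2/\alpha$ [10].

The use of quadratic forms on the orthant as a source of hardness goes back to [11].

*Proof of Theorem 4(ii).* The matrix $M=I+W-\boldsymbol1\boldsymbol1^T/k$ has spectrum in $[-6,4]$. Fix a rational $\eta$ between $(\kappa-2)/(32\kappa)$ and $(\kappa-2)/(16\kappa)$, and let $\xi=\eta\zeta$. Approximate $t\mapsto(1/2+\xi/4+\eta t)^{1/2}$ on $[-6,4]$ by a fixed rational polynomial, and apply that polynomial to $M$. This gives a rational symmetric $S$ with

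$$\tfrac1\kappa I\preceq\tfrac12I+\eta M\preceq S^2\preceq\tfrac{1+\xi}2I+\eta M\preceq I.$$

Let $d=\lceil48\xi^{-3}\log\kappa\rceil$, $m=Nd$ and $U=I_N\otimes\boldsymbol1_d/\sqrt d$. Set

$$\Phi=I-UU^T+USU^T,\qquad\boldsymbol y=\Phi^{-1}\boldsymbol1.$$

These are rational, $I\preceq C\preceq\kappa I$, and $\log|C|\le N\log\kappa\le m\xi^3/48$. Moreover,

$$F-\|\boldsymbol y\|^2=\min_{\boldsymbol x}\Big[\boldsymbol x^TG\boldsymbol x+\sum_i\big(h(x_i)-2x_i\big)\Big]. \tag{19}$$

Suppose $\alpha\ge(1+\zeta)k$. Let $\boldsymbol x$ equal $\xi$ on the $d\alpha\ge m/4$ coordinates belonging to a maximum independent set, and zero elsewhere. Then $\boldsymbol x^TG\boldsymbol x\le d\alpha\xi^2(1-\xi)/2$. Also $h(\xi)\le\xi+\log(1+\xi)\le2\xi-\xi^2/2+\xi^3/3$. By (18) and (19),

$$\min\mathcal L\le\|\boldsymbol y\|^2-d\alpha\xi^3/6\le\|\boldsymbol y\|^2-m\xi^3/24.$$

Suppose instead that $\alpha\le k$. Put $f(x)=x^2/2-2x+h(x)$. For fixed $\gamma$ in the definition of $h$, minimizing over $x$ gives $\log(1+\gamma)-2\gamma/(2+\gamma)\ge0$. So $f\ge0$. Since also $h\ge0$,

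$$f(x)\ge2x_-+\tfrac12x_-^2+\tfrac12(x-4)_+^2,$$

where $x_\pm=\max\{\pm x,0\}$.

By the second fact above, the quadratic form of $UMU^T$ is non-negative on non-negative vectors. The matrix $V=U(I+W)U^T$ is symmetric and entrywise non-negative, with row sums at most four. Using $\boldsymbol x_+\le4\cdot\boldsymbol1+(\boldsymbol x-4\cdot\boldsymbol1)_+$ and $\eta\le1/16$, we obtain

$$-\eta\,\boldsymbol x^TUMU^T\boldsymbol x\le2\eta\,\boldsymbol x_+^TV\boldsymbol x_-\le2\eta\sum_i\big[16(x_i)_-+2(x_i)_-^2+2(x_i-4)_+^2\big]\le\sum_if(x_i).$$

Because $G\succeq\frac12I+\eta UMU^T$, the right side of (19) is non-negative. By (18), $\min\mathcal L\ge\|\boldsymbol y\|^2-m\xi^3/48$.

The gap per feature is at least $\xi^3/48$, so we may take $c_2=\zeta^3/(96\cdot32^3)$. ∎

## 5 Extensions

The upper bound of Theorem 1 also holds for $t$ response vectors sharing one $\boldsymbol\gamma$. In that case $B=\mathrm{trace}[\hat X^TK\hat X]/t$, and the proof of Lemma 1 is unchanged once $q_i^2$ is read as the mean square of row $i$ of $K\hat X$.

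It likewise holds when disjoint groups of features share a variance, which is a special case of the covariance component model in [16]. Condition (7) then applies to sums over each group. This is enough for (9), because $v_i$ is constant on each group. Here $m$ remains the total number of columns.

For an overcomplete dictionary, Theorem 1 gives a restricted comparison. Let $\boldsymbol\gamma$ be stationary, let $\boldsymbol\gamma'$ be any competitor, and let $J$ be the union of their supports. The point $\boldsymbol\gamma$ remains stationary for the sub-dictionary $\Phi_J$. If $\Phi_J$ is $\kappa$-conditioned after some rescaling of its columns, it follows that $\mathcal L(\boldsymbol\gamma)-\mathcal L(\boldsymbol\gamma')\le|J|\,\omega(\kappa)$.

## 6 Discussion

For dictionaries of full column rank, convergence to a stationary point guarantees a loss of at most $\omega(\kappa)$ per feature, and no smaller bound holds in all dimensions. Assuming P $\ne$ NP, this guarantee can be improved by at most a constant factor when $\kappa$ is bounded. When $\kappa$ is large, it can be improved from about $\kappa$ to $\log\kappa-\Theta(\log\log\kappa)$, and no further. The updates of [16] already achieve this improvement once their initialization is changed.

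The constant multiplying $\log\log\kappa$ remains open, as does the best constant multiplying $(\kappa-2)^3$ for efficient algorithms. Our upper bounds concern the evidence rather than support recovery, and they give no global guarantee when $m>n$ or when $\lambda$ is learned.
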